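# On Instance-Optimal Query Time of Learned Indexing

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index locates a query in a sorted array by passing it through a sequence of models. Sub-logarithmic query time is known when the keys come from a sufficiently regular distribution. It has remained open which assumptions are necessary, and whether richer models can be faster than linear ones. In this paper we determine the optimal average query time, up to a constant factor, for every array and every continuous distribution. We define an explicit quantity, the *zoom depth*, and show that a simple tree of linear models attains it for any space budget that is at least linear. No hierarchy of polynomial, rational or ReLU models of the same size does better, even one designed for the array at hand. Once the tree has space $n^{1+\epsilon}$, hashing and unlimited memory do not help a competitor either. A variant of the formula covers sigmoid, logarithmic and all other o-minimal models. As a consequence, we obtain a necessary and sufficient condition on the data distribution for sub-logarithmic query time.

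## 1. Introduction

Learned indexes (Kraska et al., 2018) are very fast on some datasets and lose to traditional indexes on others (Marcus et al., 2020). The task is always the same: given a sorted array of $n$ keys and a query $q$, count the keys that are at most $q$. The goal of this paper is to determine, for each dataset, how fast a learned index can perform this task.

Zeighami and Shahabi (2023) proved sub-logarithmic bounds for i.i.d. keys with a bounded p.d.f. They obtained expected time $O(\log\frac1\epsilon)$ with space $n^{1+\epsilon}$, and $O(\log\log n)$ with quasi-linear space when the p.d.f. is also bounded away from zero. They left three problems: to weaken the assumptions, to find necessary conditions for sub-logarithmic time, and to compare modeling approaches.

Croquevielle et al. (2024) made progress on the first, with constant time and linear space for square-integrable p.d.f.s. The other two require lower bounds on the cost of *routing* a query through the models. The lower bounds of Croquevielle et al. (2026) concern only the final local search. They vanish at linear space, and the cost of routing is left open there.

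We answer the three questions for indexes with at least linear space. We show that

1. Every array has an explicit zoom depth, which depends on the space budget. One tree of linear models achieves it as its average query time, and no hierarchy of algebraic models of the same size is faster by more than a constant factor.
2. Polynomials, rational functions and ReLU networks can be replaced by linear models with constant slowdown on every query. Transcendental models can be faster. But given slightly more space, the logit function alone is as good as all o-minimal models together.
3. With algebraic models, a distribution admits $o(\log n)$ expected query time if and only if its quantile function has few scales at which it contracts polynomially. When it does, linear space suffices.

Evaluating the zoom depth yields several tight bounds. With linear space and a p.d.f. bounded by $\rho$, the optimal dependence on $\rho$ is $\Theta(\sqrt{\log\rho})$, improving on the $O(\log\rho)$ of Croquevielle et al. (2024). The rates $\log\frac1\epsilon$ and $\log\log n$, which are not optimal for bounded p.d.f.s, are exactly optimal for the Cantor distribution. On some arrays of $w$-bit integers, every linear-size hierarchy needs time $\Omega(\sqrt w)$, whereas classical hashing-based structures need only $O(\log w)$.

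Our bounds average over queries that follow the data. The lower bounds therefore also apply to the worst query. The upper bounds, unlike those of Zeighami and Shahabi, are not claims about each fixed query.

## 2. Preliminaries and Related Work

### 2.1 Problem Definition

**Setup.** The array $A$ consists of reals $a_1<\dots<a_n$, with $n\ge3$. The *rank* of $q$ is the number of keys that are at most $q$. The *spread* of a finite set is its diameter divided by the least distance between two of its points. Logarithms are base 2, and $\log^+x=\log\max\{1,x\}$. Space is measured in words, each holding a real number or a pointer.

**Models.** Let $c\ge1$ be an integer and $f:\mathbb R\to\mathbb R$. Delete fewer than $2^c$ *exceptional points* from $\mathbb R$, and call the remaining open intervals *pieces*.

- $f$ is an *algebraic model of cost $c$* if on each piece it is a ratio of polynomials of degree at most $2^c$.
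- $f$ is a *tame model of cost $c$* if on each piece it is constant, or is strictly monotone and either convex or concave.

These costs favor the model. A function evaluated with $w$ arithmetic operations and comparisons has $2^{O(w)}$ pieces of degree at most $2^w$, so it is algebraic of cost $O(w)$. This covers ReLU networks of any size.

Deleting the isolated zeros of $f'$ and $f''$ shows that an algebraic model of cost $c$ is tame of cost $O(c)$. Every fixed family definable in an o-minimal structure is tame of cost $O(1)$, uniformly in its parameters, by $C^2$ cell decomposition and uniform finiteness (van den Dries, 1998). By Wilkie (1996), this includes every fixed architecture built from arithmetic, $\exp$, $\ln$, sigmoid and softmax.

**Indexes.** A *step* with model $f$ and *fanout* $k$ returns $\lfloor f(q)\rfloor$, clipped to $\{0,\dots,k-1\}$. A three-way comparison of $q$ with a constant is a step of cost 1. An *index* is a finite decision tree of steps whose leaves give the rank. The time $T(q)$ is the total cost of the steps on the path of $q$. An index is algebraic or tame if all its models are, and *linear* if it uses only linear models and comparisons. We consider two kinds of index.

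- A *hierarchy of size $S$* is given by a directed acyclic graph in which each node has a model and its own table of $k$ pointers. The fanouts sum to at most $S$. Comparison nodes are not counted, so local searches take no space. Examples are B-trees, the PGM-index, the PCA and RDA indexes of Zeighami and Shahabi, and recursive model indexes whose models are clipped to their own output ranges.
- A *program* is any index whose fanouts are at most $n^C$, for a constant $C$. Thus each step returns an $O(\log n)$-bit word. Memory and all computation on these words, including hashing, are free.

The *average query time* is $\frac1n\sum_{i=1}^nT(q_i)$, where $q_i$ is a query of rank $i$, for example $a_i$. All our bounds hold for every choice of the $q_i$. Our upper bounds count every operation and every stored word.

### 2.2 Related Work

**Learned indexes.** Besides the work above, Ferragina et al. (2020) and Chen and Zhang (2026) analyze error-bounded piecewise linear indexes on random data. Zeighami and Shahabi (2024) bound the model size needed for a given prediction error. Croquevielle et al. (2026) prove an $\Omega(\log(n/K))$ worst-case bound on the local search of indexes with $K$ final models.

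Closest in aim to our work, Alpay and Sarıoğlu (2026) give instance-dependent upper and lower bounds for indexes that route by comparisons. They exclude routing by model evaluation, which is the source of the speedups studied here.

**Non-learned methods.** Our index is a recursive bucket structure, and such structures are classical (Dobosiewicz, 1978; Ehrlich, 1981; Mehlhorn and Tsakalidis, 1993). LIPP (Wu et al., 2021) is a learned counterpart. Devroye (1986) relates bucket search to $\int f\log f$, and Demaine et al. (2004) bound search time by the logarithm of the ratio of the largest to the smallest gap. Depth $\log\log n$ is known for level-compressed tries on biased bits (Devroye and Szpankowski, 2005), and $O(\sqrt w)$ time for $w$-bit keys goes back to Willard (1984).

What is new here is a lower bound that matches on each input. In comparison, the cell-probe bounds of Pătraşcu and Thorup (2006) hold in a more general model but concern the worst set of keys. Charging for the logarithm of the degree follows the algebraic computation tree literature (Ben-Or, 1983).

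## 3. Optimal Query Time of Learned Indexing

### 3.1 Optimal Time on Every Array

For $j\ge0$ with $i-2^j\ge1$ and $i+2^j\le n$, the *window* of $i$ at *level* $j$ is $W_j(i)=[a_{i-2^j},a_{i+2^j}]$. Let $L_j(i)$ be its length.

Fix $\sigma\ge1$, the space available per key. A set of levels is a *chain* for $i$ if any two of its members $j>j'$ satisfy

$$L_{j'}(i)\le \frac{L_j(i)}{\sigma2^j}.\tag{1}$$

Since windows are nested, it suffices to check consecutive members. Let $z_\sigma(i)$ be the largest size of a chain. The *zoom depth* of $A$ is

$$Z_\sigma(A)=1+\frac1n\sum_{i=1}^nz_\sigma(i).$$

Choosing levels greedily from level 0 upward computes it in $O(n\log n)$ time. It is non-increasing in $\sigma$. Keeping every $d$-th level of a chain shows that

$$Z_\sigma(A)\le d\,Z_{\sigma^d}(A)\quad\text{for every integer } d\ge1.\tag{2}$$

**Theorem 3.1.** *Let $A$ be any array and let $\sigma\ge1$.*

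*(a) There is a tree of linear models and comparisons with space $O(\sigma n)$, average query time $O(Z_\sigma(A))$ and worst-case query time $O(\log n)$. It is built in time $O(\sigma n+nZ_\sigma(A))$.*

*(b) Every algebraic hierarchy for $A$ of size $O(\sigma n)$ has average query time $\Omega(Z_\sigma(A))$.*

*(c) Every algebraic program for $A$ has average query time $\Omega(Z_n(A))$.*

The constants do not depend on $A$, $n$ or $\sigma$. By (2), the tree with $\sigma=n^\epsilon$ is within a factor $O(1/\epsilon)$ of every algebraic program.

Intuitively, a window with about $2^j$ keys is entitled to about $\sigma2^j$ pointers, so one model can magnify it by that factor. A chain counts the magnifications needed to isolate a key. The lower bounds say that neither an uneven allocation of space nor a more elaborate model avoids them.

### 3.2 The Choice of Models

**Theorem 3.2.** *Suppose the output of an algebraic step of cost $c$ and fanout $k$ changes at $\kappa\ge1$ points of an open interval. Then a query in that interval can be located among these points in $O(c)$ steps, using linear models of fanout $O(k)$, comparisons, and $O(\kappa)$ space.*

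Transcendental models can do more. For $a_i=2^i$ we have $Z_n(A)=\Theta(\log n)$, yet one logarithm finds the rank. To account for this, let

$$\ell_j(i)=\min\{a_i-a_{i-2^j},\ a_{i+2^j}-a_i\}$$

be the shorter side of the window. Define *inner chains* and the *inner zoom depth* $Z^\circ_\sigma(A)\le Z_\sigma(A)$ by putting $\ell_j(i)$ in place of $L_j(i)$ on the right of (1). Inequality (2) holds for $Z^\circ$ too.

**Theorem 3.3.** *Let $A$ have spread $\Delta$, let $\Lambda=1+\lceil\ln\Delta\rceil$, and let $\sigma\ge1$.*

*(a) There is a tree of comparisons and models $q\mapsto u\ln\frac{q-\alpha}{\beta-q}+v$ with space $O(\Lambda\sigma n)$ and average query time $O(Z_\sigma^\circ(A))$. If $\sigma\ge\Lambda^2$, space $O(\sigma n)$ suffices.*

*(b) Every tame hierarchy for $A$ of size $O(\sigma n)$ has average query time $\Omega(Z^\circ_\sigma(A))$.*

*(c) Every tame program for $A$ has average query time $\Omega(Z^\circ_n(A))$.*

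For $w$-bit integer keys, $\Lambda=O(w)$. So with space at least $nw^2$, no fixed o-minimal architecture improves on the logit by more than a constant factor, on any dataset.

### 3.3 Optimal Time on Every Distribution

Let $\chi$ be any distribution on $\mathbb R$ with continuous c.d.f. $F$, and let $Q(u)=\inf\{x:F(x)\ge u\}$. The *expected query time* is taken over $n$ i.i.d. keys and an independent query, all drawn from $\chi$.

Put $N=\lceil\log n\rceil$. For $\theta\in(0,1)$, let $A^\theta$ be the array of quantiles $Q((i-\theta)2^{-N})$, for $1\le i\le2^N$. Define

$$Z_\sigma(\chi,n)=\int_0^1Z_\sigma(A^\theta)\,d\theta,$$

and define $Z_\sigma^\circ(\chi,n)$ likewise.

**Theorem 3.4.** *The tree of Theorem 3.1(a), built from the sample alone, has expected query time $O(Z_\sigma(\chi,n))$. Parts (b) and (c) of Theorems 3.1 and 3.3 hold for expected query time, with $(\chi,n)$ in place of $A$, even if the index is designed with knowledge of $\chi$.*

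In particular, algebraic programs achieve constant expected time if and only if $\sup_nZ_n(\chi,n)<\infty$, and then space $n^{1+\epsilon}$ suffices.

Sub-logarithmic time has a criterion that does not involve $n$. For $2^{-s}<u<1-2^{-s}$, let

$$\lambda_s(u)=Q(u+2^{-s})-Q(u-2^{-s}).$$

Call $s$ an *$\epsilon$-jump* for $u$ if $\lambda_s(u)\ge2^{\epsilon s}\lambda_{s+1}(u)$. At a jump, halving the mass of a window shrinks its length by a power of that mass. Let $\pi_s(\epsilon)$ be the measure of the set of $u$ for which $s$ is an $\epsilon$-jump.

**Theorem 3.5.** *The following are equivalent.*

*(i) Some family of algebraic programs has expected query time $o(\log n)$ on $\chi$.*

*(ii) The tree of Theorem 3.1(a) with linear space has expected query time $o(\log n)$ on $\chi$.*

*(iii) For every $\epsilon>0$, $\ \frac1N\sum_{s<N}\pi_s(\epsilon)\to0$ as $N\to\infty$.*

*They hold whenever $\log^+(1/\lambda_s(u))=o(s^2)$ for almost every $u$. In particular, they hold for every distribution with a p.d.f., whatever its peaks and tails.*

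### 3.4 Tight Bounds for Specific Inputs

**Corollary 3.6.**

*(a) If $\chi$ has a p.d.f. $f$ on $[0,1]$ and $H=\int f\log f$, then expected time $O(1+\sqrt H)$ is achieved with linear space. Conversely, let $n=2^N$ and $3\le d\le N-3$. For some p.d.f. bounded by $\rho=2^{d^2-d}$, every tame hierarchy of size $O(n)$ needs expected time $\Omega(\sqrt{\log\rho})$.*

*(b) For the middle-thirds Cantor distribution, the optimal expected time of tame hierarchies of size $O(\sigma n)$ is*
$$\Theta\Big(\log\Big(2+\frac{\log n}{\log2\sigma}\Big)\Big),$$
*and linear models attain it.*

*(c) For the Cantor distribution whose stage-$s$ intervals have length $3^{-s^2}$, every tame program needs expected time $\Omega(\log n)$.*

*(d) On every array of $w$-bit integers, average time $O(\sqrt w)$ is achieved with linear space. If $n=2^N$ and $2N\le w\le N^2$, then on some such array every tame hierarchy of size $n2^{\sqrt w}$ needs average time $\Omega(\sqrt w)$.*

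In (a), note that $H\le\log\int f^2\le\log\sup f$. Part (c) shows that the condition $o(s^2)$ in Theorem 3.5 cannot be relaxed to $O(s^2)$.

Part (d) should be compared with y-fast tries (Willard, 1983), which use hashing to achieve time $O(\log w)$ in linear space. Taking $w=2N$ shows that Theorem 3.1(b) cannot be extended from hierarchies to all linear-space programs.

## 4. Proofs

Sec. 4.1 constructs the index. Sec. 4.2 proves the lower bounds for tame and for linear indexes, and Sec. 4.3 reduces algebraic indexes to linear ones. Secs. 4.4 and 4.5 treat distributions. Lemmas 4.1–4.3 and Corollary 3.6 are proved in Appendix A.

### 4.1 Proof of Theorems 3.1(a) and 3.3(a): RCZ Index

#### 4.1.1 Index Construction and Querying

The *Recursive Core Zoom (RCZ) index* first handles $q<a_1$ and $q\ge a_n$ by comparisons. Other queries enter the tree Build$(1,n,0)$.

**Algorithm 1.** Build$(p,p',t)$ returns a node of depth $t$ for queries in $[a_p,a_{p'})$. Its *range* is $\{p,\dots,p'-1\}$, of size $m=p'-p$.

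1. If $m\le2$, return a leaf that answers with at most one comparison.
2. Let $h=2^j$ be the largest power of two with $3h\le m$. The node's *level* is $j$, and its *core* is $[\alpha,\beta)=[a_{p+h},a_{p+2h})$. Let $b=\lceil\sigma h/(t+1)^2\rceil$.
3. Divide the core into $b$ equal half-open *slots*, and add the slots $[a_p,\alpha)$ and $[\beta,a_{p'})$. The model $1+b\frac{q-\alpha}{\beta-\alpha}$, with fanout $b+2$, finds the slot of $q$.
4. For each slot $[x,y)$, let $a_e,\dots,a_{e'}$ be the keys in $[x,y]$. If there are none, store the common rank of the slot. Otherwise answer $e-1$ if $q<a_e$, and $e'$ if $q\ge a_{e'}$. If $e<e'$, pass the remaining queries to Build$(e,e',t+1)$.

#### 4.1.2 Complexity Analysis

Nodes of equal depth have disjoint ranges, and every internal node has at least two children. So there are at most $n$ internal nodes, and the number of slots is at most

$$3n+\sum_{t\ge0}\frac{\sigma n}{(t+1)^2}=O(\sigma n).$$

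Since $m/6<h\le m/3$, each child has a range of size at most $2m/3$. The height is therefore $O(\log n)$.

Let $d_i$ be the number of internal nodes whose range contains $i$. A query of rank $i$ takes time $O(1+d_i)$. Let $g_i$ count those among them with $p+h\le i<p+2h$. Summing over internal nodes,

$$\sum_id_i=\sum m\le6\sum h=6\sum_ig_i.$$

Fix $i$. List the nodes counted by $g_i$ from the top down, and let $j_1,j_2,\dots$ be their levels. At the $s$-th node, the window $W_{j_s}(i)$ exists, contains the core, and lies in $[a_p,a_{p'}]$. The interval of the next listed node lies in the closure of one core slot. Hence $j_{s+1}<j_s$ and, because $t+1\le d_i$,

$$L_{j_{s+1}}(i)\le\frac{d_i^2\,L_{j_s}(i)}{\sigma2^{j_s}}.\tag{3}$$

If $2^{j_{s+1}}\ge d_i^4$, two applications of (3) give $L_{j_{s+2}}(i)\le L_{j_s}(i)/(\sigma2^{j_s})$. So among the listed levels with $2^j\ge d_i^4$, the alternate ones form a chain. Thus

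$$g_i\le2z_\sigma(i)+4\log(1+d_i)+1.$$

By concavity of the logarithm, the mean $\bar d$ of the $d_i$ satisfies $\bar d\le12Z_\sigma(A)+24\log(1+\bar d)$. This gives $\bar d=O(Z_\sigma(A))$. A node is built in time $O(m+b)$, which completes the proof of Theorem 3.1(a). ∎

#### 4.1.3 Logit Models

Change only step 3. Divide the core at the points where $\ln\frac{q-\alpha}{\beta-q}$ is a multiple of $\frac1{2b}$ in $[-\Lambda,\Lambda]$. There are $O(\Lambda b)$ slots, and two comparisons and one logit model find the right one. The space is $O(\Lambda\sigma n)$.

Every key in $(\alpha,\beta)$ has logit of absolute value less than $\Lambda$, so the two outermost core slots have no child. For any other core slot $[x,y)$, the positive numbers $\ln\frac{y-\alpha}{x-\alpha}$ and $\ln\frac{\beta-x}{\beta-y}$ sum to $\frac1{2b}$. Since $e^{1/(2b)}-1\le1/b$, every key $a_i\in[x,y]$ satisfies

$$y-x\le\frac{\min\{x-\alpha,\ \beta-y\}}b\le\frac{\ell_j(i)}b.$$

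So (3) holds with $\ell_{j_s}(i)$ on the right. The same analysis now produces inner chains and gives time $O(Z^\circ_\sigma(A))$. If $\sigma\ge\Lambda^2$, run the construction with $\sqrt\sigma$ and apply (2). This proves Theorem 3.3(a). ∎

### 4.2 Proof of Theorem 3.3(b, c): Counting Broken Windows

#### 4.2.1 Cells and Cuts

An index defines a tree of open intervals, called *cells*, whose root is $\mathbb R$. All queries in a cell $I$ have reached the same node of the index. If that node performs a step, the *cuts* of $I$ are the points of $I$ where the output is not locally constant. The children of $I$ are the intervals left after removing its cuts.

Write $c(I)$ for the cost of this step. Write $t(I)$ for the total cost up to and including it, and say that the cuts of $I$ are made at time $t(I)$. A point is a cut of at most one cell.

An index has *resolution $S$* if, for every $t$, it makes at most $8^tS$ cuts by time $t$. This is the only consequence of a space bound that we use.

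**Lemma 4.1.** *A tame or algebraic hierarchy of size $S\ge1$ has resolution $S$.*

We need two facts about windows. The second is a form of the Hardy–Littlewood maximal inequality.

**Lemma 4.2.** *Let an interval $J$ contain $m$ keys, and let $E$ be a set of at most $e$ points, where $e\ge1$. Then $O(m\log2e)$ pairs $(i,j)$ satisfy $W_j(i)\subseteq J$ and $W_j(i)\cap E\ne\emptyset$.*

**Lemma 4.3.** *Let $\nu$ be a measure on $\mathbb R$ of total mass $O(n)$. Let $M(i)=\max_j2^{-j}\nu(W_j(i))$, with $M(i)=0$ if $i$ has no window. Then $\sum_i\log^+M(i)=O(n)$.*

#### 4.2.2 Complexity Analysis

**Proposition 4.4.** *Consider a tame index for $A$. Let $T_i$ be the least time of a query of rank $i$, and let $\tau=1+\frac1n\sum_{1<i<n}T_i$. Suppose that the index has resolution $O(\sigma n)$, or that all its fanouts are at most $\sigma$. Then $Z^\circ_\sigma(A)=O(\tau)$. If the index is linear, then $Z_\sigma(A)=O(\tau)$.*

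*Proof.* A window contains keys of different ranks, so it lies in no leaf cell. Hence exactly one cell $I$ contains the window and has a cut in it. We say that $I$ *breaks* the window.

All queries of rank $i$ lie in $W_0(i)$. So the cells containing $W_0(i)$ have total cost at most $T_i$. In particular, at most $T_i$ cells break windows of $i$, and each has $t(I)\le T_i$.

The cuts of $I$ inside one piece of its model form a *run*. They are the preimages of consecutive integers under a monotone convex or concave function. So the distances between consecutive cuts of a run form a monotone sequence. For a linear model these distances are equal.

Let $E_I$ consist of the exceptional points of the model and the first and last cut of each run. Then $|E_I|\le3\cdot2^{c(I)}$. Call a window broken by $I$ *regular* if it avoids $E_I$ and contains at least two cuts of $I$.

**Irregular windows.** Let $I$ contain $m(I)$ keys. By Lemma 4.2, it breaks $O(m(I)c(I))$ windows that meet $E_I$.

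A window containing exactly one cut $x$ lies in the union of $x$ and its two adjacent child cells. Each key is in at most two such unions. Applying Lemma 4.2 to each union with $E=\{x\}$ bounds the number of these windows by $O(m(I))$.

If $I$ breaks any window, then $m(I)\ge3$, and $I$ contains $W_0(i)$ for $m(I)-2\ge m(I)/3$ values of $i$. Let $x_i$ be the number of irregular windows of $i$. Summing over cells gives

$$\sum_ix_i=O\Big(\sum_{1<i<n}\ \sum_{I\supseteq W_0(i)}c(I)\Big)=O(n\tau).\tag{4}$$

**Regular windows.** Fix $i$ and an inner chain for $i$, or an ordinary chain if the index is linear. We drop $i$ from the notation for windows. Suppose three levels $j>j'>j''$ of the chain have regular windows broken by the same cell.

A regular window lies strictly between the first and last cut of one run. All three windows contain $a_i$, so the run is the same for all three. We claim that

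$$W_j\text{ contains at least }\sigma^22^{j+j'-1}\text{ cuts of this run.}\tag{5}$$

The window $W_{j''}$ contains consecutive cuts $y<y'$, and $y'-y\le L_{j''}$. If the cuts are equally spaced, then $W_j$ contains at least $L_j/L_{j''}-1$ of them.

In the tame case, assume by symmetry that the spacings do not decrease from left to right. All spacings to the left of $y'$ are then at most $L_{j''}$. The interval $[a_{i-2^j},y']$ has length at least $\ell_j-L_{j''}$, so it contains at least $\ell_j/L_{j''}-1$ cuts.

In either case, two uses of the chain condition bound the count below by $\sigma^22^{j+j'}-1$. This proves (5).

**Bounded fanout.** If all fanouts are at most $\sigma$, a run has fewer than $\sigma$ cuts and (5) is impossible. Each cell then breaks at most two regular windows of the chain. So the chain has at most $2T_i+x_i$ levels, and (4) finishes this case.

**Bounded resolution.** Give each cut made at time $t$ the weight $16^{-t}/\sigma$. The resulting measure $\nu$ has total mass

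$$O\Big(\sum_{t\ge1}16^{-t}8^tn\Big)=O(n).$$

With $M$ as in Lemma 4.3, statement (5) implies $M(i)\ge16^{-T_i}2^{j'-1}$. Hence

$$j'\le j^*:=1+4T_i+\log^+M(i).$$

So above level $j^*$, each cell breaks at most two regular windows of the chain. The chain has at most $j^*+1+2T_i+x_i$ levels. Averaging over $i$, with (4) and Lemma 4.3, finishes the proof. ∎

Every query takes time at least 1, so $\tau$ is at most twice the average query time. Theorem 3.3(b) now follows from Lemma 4.1 and the proposition. Theorem 3.3(c) follows from the proposition with $\sigma=n^{\lceil C\rceil}$, together with (2). ∎

### 4.3 Proof of Theorems 3.2 and 3.1(b, c): Reduction to Linear Models

#### 4.3.1 Cuts of a Rational Function

The cuts of a logarithm occupy arbitrarily many scales. The next lemma shows that the cuts of a rational function do not. Its proof uses the Poisson-kernel identity that underlies Bernstein inequalities for rational functions (see Borwein and Erdélyi, 1995).

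**Lemma 4.5.** *Let $R$ be a ratio of real polynomials of degree at most $D$. Let $x_1<\dots<x_r$ lie in an interval free of poles, with $R(x_1),\dots,R(x_r)$ consecutive integers in increasing or decreasing order. Then these points split into at most $2D+1$ groups of consecutive points, each a singleton or of spread at most $8r^2D^2$.*

*Proof.* Assume $r\ge2$, and subtract a constant so that $|R(x_s)|\le r$ for all $s$. Write $R=P_1/P_2$ in lowest terms, and let $\phi=\arctan(R/r)$. Then $|\phi(x_{s+1})-\phi(x_s)|\ge\frac1{2r}$.

The polynomial $U=rP_2+\mathrm iP_1$ has at most $D$ zeros $u_l+\mathrm iv_l$, and none is real. Direct differentiation gives

$$\phi'(x)=\operatorname{Im}\frac{U'(x)}{U(x)}=\sum_l\frac{v_l}{(x-u_l)^2+v_l^2}.$$

Put $\eta=\frac1{2rD}$. For each $s$, some term $l$ has absolute integral at least $\eta$ over $[x_s,x_{s+1}]$. This has two consequences.

- The term is at most $1/|v_l|$ in absolute value, so $x_{s+1}-x_s\ge\eta|v_l|$.
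- Let $V_l=[u_l-|v_l|/\eta,\ u_l+|v_l|/\eta]$. On either side of $V_l$ the term has absolute integral $\arctan\eta<\eta$. So $[x_s,x_{s+1}]$ meets the interior of $V_l$.

The endpoints of all the $V_l$ divide $\mathbb R$ into at most $2D+1$ half-open intervals. Group the points by these intervals.

In a group with at least two points, take the closest pair and its term $l$. The group's interval meets the interior of $V_l$ and has no endpoint of $V_l$ in its own interior, so it lies in $V_l$. The spread of the group is therefore at most

$$\frac{2|v_l|/\eta}{\eta|v_l|}=8r^2D^2.\qquad∎$$

#### 4.3.2 Simulating a Step

We prove Theorem 3.2. Let $D=2^c$. If $\kappa\le D^{12}$, use binary search on the cuts. Assume from now on that $\kappa>D^{12}$.

Delete the isolated zeros of the model's first and second derivatives. The cuts now form $O(D^2)$ runs and single points. By Lemma 4.5, they form $O(D^3)$ groups of consecutive cuts, each with monotone spacings and spread at most $8\kappa^2D^2\le\kappa^3$. We locate $q$ in three stages.

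1. Use binary search on the first and last points of the groups. In $O(c)$ steps this either locates $q$ or finds a group whose endpoints enclose it.

2. Classify the spacings of this group by $\lfloor\log(\text{spacing}/\text{least spacing})\rfloor$. There are $O(\log\kappa)$ classes, and by monotonicity each occupies an interval. Divide the span of the group into $\lceil\sqrt\kappa\rceil$ equal half-open buckets. Recursively divide each bucket that holds at least two class boundaries. The spread bound ends the recursion within six levels, after which one comparison finds the class of $q$. This uses $O(\sqrt\kappa\log\kappa)$ space per group.

3. Suppose the class has $h$ spacings, all in $[g,2g)$. A linear model divides it into at most $2h$ half-open slots of width $g$. Each holds at most one cut, so one comparison locates $q$.

The time is $O(c)$. The space is $O(\kappa+D^3\sqrt\kappa\log\kappa)=O(\kappa)$.

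For the fanouts, we have $h<k$ because a class lies within one run. Also $\kappa\le D^2k<\kappa^{1/6}k$, by the count of cuts in the proof of Lemma 4.1, so $\sqrt\kappa<k$. Hence all fanouts are $O(k)$. ∎

#### 4.3.3 Complexity Analysis

Given an algebraic index, replace the step at each cell $I$ by $c(I)$ idle steps followed by the simulation above. If $q$ equals a cut, its rank is known. Otherwise continue at the child cell containing $q$. The result is a linear index that takes time $O(T(q))$ on every query.

The simulation of $I$ makes at most a constant times as many cuts as $I$ has. Because of the idle steps, it makes none before time $t(I)$. So resolution $S$ becomes resolution $O(S)$, and fanouts at most $n^C$ become fanouts $O(n^C)$.

Theorem 3.1(b) and (c) follow from Lemma 4.1, the linear case of Proposition 4.4, and (2). ∎

### 4.4 Proof of Theorem 3.4: From Arrays to Distributions

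Fix $\theta$, and let $A$ be the sample. Call the set of queries of one rank a *gap*. Each bounded gap of $A^\theta$ has mass $2^{-N}$, and the two unbounded gaps have less.

We convert between indexes for $A$ and for $A^\theta$ by appending comparisons. This turns hierarchies into hierarchies of the same size, and programs into programs. The bounds below hold for each $\theta$, so they can be integrated over $\theta$.

**Lower bounds.** Follow an index for $A$ by a binary search among the points of $A^\theta$ in the gap it finds. The result is an index for $A^\theta$.

A gap of $A$ of mass $\omega$ contains at most $2^N\omega+1$ points of $A^\theta$. The gap masses are uniform spacings, so $\mathbb E\sum\omega^2=2/(n+2)$. The added search therefore takes expected time $O(1)$.

Our lower bounds depend only on the quantity $\tau$ of Proposition 4.4, which uses the fastest query in each bounded gap. These gaps of $A^\theta$ have equal mass. So, for each sample, the lower bounds for $A^\theta$ apply to the mean time of the combined index over $q\sim\chi$. Take the expectation over the sample. The additive $O(1)$ is absorbed because $T\ge1$.

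**Upper bound.** Follow the RCZ index of $A^\theta$ by a binary search among the keys of $A$ in the gap it finds. This is a linear hierarchy for $A$ of size $O(\sigma n)$.

A uniformly random key of $A$ has law $\chi$, and its gap in $A^\theta$ holds at most two keys of $A$ in expectation. So the average time of this hierarchy over the keys has expectation $O(Z_\sigma(A^\theta))$. By Theorem 3.1(b),

$$\mathbb E\,Z_\sigma(A)=O(Z_\sigma(A^\theta)).\tag{6}$$

Now consider the RCZ index of $A$ itself. For an internal node $v$, let $m_v$ be the size of its range and $\omega_v$ the mass of its interval. An independent query takes mean time $O(1+\sum_v\omega_v)$. By Sec. 4.1.2, the nodes with $\omega_v\le4m_v/n$ contribute $O(Z_\sigma(A))$.

The mass $\omega$ of a fixed range of size $m$ has law $\mathrm{Beta}(m,n+1-m)$. Hence

$$\mathbb E\,\omega^{m+1}=\prod_{l=0}^m\frac{m+l}{n+1+l}\le\Big(\frac{2m}n\Big)^{m+1},
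\qquad\text{so}\qquad
\mathbb E\big[\omega\,\mathbf 1_{\omega>4m/n}\big]\le\frac{2m}n2^{-m}.$$

Distinct nodes have distinct ranges, and there are at most $n$ ranges of each size. The remaining nodes thus contribute at most $\sum_m2m2^{-m}=4$ in expectation. With (6), this proves the theorem. ∎

### 4.5 Proof of Theorem 3.5: The Criterion

For uniform $i$ and $\theta$, the point $u=(i-\theta)2^{-N}$ is uniform in $(0,1)$. In $A^\theta$ we have $L_j(i)=\lambda_{N-j}(u)$, and the two sides are defined for the same $j\ge0$. Let $J(u)$ be the number of $\epsilon$-jumps $s<N$, so that $\int_0^1J(u)\,du=\sum_{s<N}\pi_s(\epsilon)$.

**(iii) implies (ii).** Take a chain with $\sigma=1$. If $j>j'$ are consecutive members and $j\ge\sqrt\epsilon N$, then

$$\lambda_{N-j}(u)/\lambda_{N-j'}(u)\ge2^{\sqrt\epsilon N}.$$

Each scale that is not a jump contributes a factor less than $2^{\epsilon N}$ to this ratio. So either $[N-j,N-j')$ contains a jump, or $j-j'>1/\sqrt\epsilon$. These intervals are disjoint, so the chain has at most $2+2\sqrt\epsilon N+J(u)$ levels.

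By (iii), $\limsup Z_1(\chi,n)/N\le2\sqrt\epsilon$ for every $\epsilon>0$. Theorem 3.4 gives (ii).

**(ii) implies (i).** The linear-space RCZ index is an algebraic program.

**(i) implies (iii).** Fix $\epsilon,\gamma>0$, and let $n=2^N$ and $d=\lceil2/(\epsilon\gamma)\rceil$. Each jump in $[\gamma N,N)$ shrinks the window by a factor of at least $2^{\epsilon\gamma N}$. So $d$ such jumps shrink it by at least $2^{2N}\ge n2^j$. Keeping every $d$-th of them gives a chain for $\sigma=n$. Therefore

$$\sum_{s<N}\pi_s(\epsilon)\le\gamma N+d\,Z_n(\chi,n).$$

By (i) and Theorem 3.4, $Z_n(\chi,n)=o(N)$. Letting $N\to\infty$ and then $\gamma\to0$ gives (iii).

**The sufficient condition.** Suppose $\log^+(1/\lambda_N(u))=o(N^2)$. For fixed $u$ the lengths $\lambda_s(u)$ are bounded, so $u$ has $o(N^2)/(\epsilon\gamma N)=o(N)$ jumps in $[\gamma N,N)$. As $\gamma$ is arbitrary, $J(u)/N\to0$. Bounded convergence gives (iii).

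If $\chi$ has a p.d.f., then for almost every $u$ the c.d.f. has a finite derivative at $x=Q(u)$. Since $F$ is bounded, $|F(y)-F(x)|\le C_x|y-x|$ for all $y$ and some finite $C_x$. Hence $\lambda_s(u)\ge2^{1-s}/C_x$, and the condition holds. ∎

## 5. Conclusion

We showed that the best average query time of a learned hierarchy is determined by how quickly windows around its keys shrink. One tree of linear models is optimal on every array among algebraic hierarchies of its size. With space $n^{1+\epsilon}$ it is optimal among all algebraic programs. This gives a necessary and sufficient condition for sub-logarithmic time and a precise account of what richer models can add.

Several cases remain outside these results. We do not treat sublinear space, and for tame models the bounds match only when $\sigma\ge\Lambda^2$. A real RAM that carries unrounded values of growing degree between steps is a program, provided it rounds only to $O(\log n)$-bit words. However, its $t$-th step may have cost $\Theta(t)$, so Theorem 3.1(c) bounds only the mean square of its number of operations. Finally, we have not measured the zoom depth on benchmark data, where it would be interesting to compare it with observed lookup times.

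## A. Proofs

*Proof of Lemma 4.1.* A step of cost $c$ and fanout $k$ changes its output only at exceptional points and at solutions of $f(x)\in\{1,\dots,k-1\}$ on non-constant pieces. There are at most $4^ck$ such points. So the nodes other than comparisons make at most $4^tS$ cuts by time $t$.

Let $X_t$ count all cuts made by time $t$. The cells that perform a comparison finishing at time $t$ are disjoint. Their endpoints are infinite or are cuts made by time $t-1$, so there are at most $X_{t-1}+1$ such cells. Earlier comparisons made at most $X_{t-1}$ cuts. Hence

$$X_t\le4^tS+2X_{t-1}+1.$$

Since $X_0=0$, induction gives $X_t\le8^tS$. ∎

*Proof of Lemma 4.2.* A point lies in at most $2^{j+1}+1\le3\cdot2^j$ windows of level $j$. So the levels with $2^j\le m/e$ contribute at most $6m$ pairs. Any other relevant level has $m/e<2^j<m$. There are at most $1+\log e$ of these, and each contributes at most $m$ pairs. ∎

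*Proof of Lemma 4.3.* For each $i$ with $M(i)>x$, choose a level $j$ attaining the maximum, and consider the index interval $[i-2^j,i+2^j]$. Selecting greedily by decreasing length gives disjoint intervals whose threefold enlargements cover all of them.

The selected intervals have disjoint windows. Each has at most $3\cdot2^j\le3\nu(W_j(i))/x$ indices. So $M(i)>x$ holds for at most $9\nu(\mathbb R)/x=O(n/x)$ indices. Summing over $x=1,2,4,\dots$ proves the lemma. ∎

*Proof of Corollary 3.6.*

**Upper bounds in (a) and (d).** Let $j_1>\dots>j_t$ be a chain with $\sigma=1$ and $t\ge2$. Then $j_2+\dots+j_{t-1}\ge(t-1)(t-2)/2$. Multiplying the inequalities (1) gives

$$\frac{(t-2)^2}2\le\log\frac{L_{j_1}(i)}{2^{j_1}L_0(i)}.\tag{7}$$

For $w$-bit integers the right side is at most $w$, so $Z_1(A)=O(\sqrt w)$.

For (a), work in $A^\theta$, and apply Lemma 4.3 with $\nu$ equal to $2^N$ times Lebesgue measure on $[0,1]$. The window $W_0(i)$ has $\chi$-mass $2^{1-N}$, so the mean of $f$ on it is $\bar f_i=2^{1-N}/L_0(i)$. The right side of (7) is at most $\log^+M(i)+\log^+\bar f_i$. Convexity of $x\log^+x$ gives

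$$\log^+\bar f_i\le2^{N-1}\int_{W_0(i)}f\log^+f.$$

Almost every point lies in at most two windows of level 0. So the mean of $\log^+\bar f_i$ is at most $\int f\log^+f\le H+1$. By concavity of the square root, $Z_1(A^\theta)=O(1+\sqrt H)$.

**Subset-sum arrays.** The remaining claims use one family of arrays. Let $y_0,\dots,y_{N-1}>0$, each exceeding the sum of those before it, and let the keys be their $2^N$ subset sums. An *aligned block* of $2^j$ keys consists of the sums that agree on $y_j,\dots,y_{N-1}$. For $1\le j<N$, its diameter lies in $[y_{j-1},y_j)$.

Let $2\le j\le N-3$. Each side of a level-$j$ window contains an aligned block of $2^{j-1}$ keys, so $\ell_j(i)\ge y_{j-2}$. For half of all $i$, the window exists and lies in an aligned block of $2^{j+2}$ keys, so $L_j(i)\le y_{j+2}$. Call $j$ *good* for such $i$.

Suppose levels $j_1>\dots>j_t$ in $[2,N-3]$ satisfy

$$y_{j_r-2}\ge\sigma2^{j_r}\,y_{j_{r+1}+2}\quad\text{for all }r<t.\tag{8}$$

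Then those that are good for $i$ form an inner chain, and so $Z^\circ_\sigma\ge t/2$. Since $Z_\sigma^\circ\ge1$, we may assume below that $N$ is large.

Consider the Cantor distribution with stage lengths $c_0=1$ and $c_s\le c_{s-1}/3$. At a non-dyadic $u$ with binary digits $u_s$, we have $Q(u)=\sum_su_s(c_{s-1}-c_s)$. So for almost every $\theta$, the array $A^\theta$ is a translate of the subset-sum array with $y_j=c_{N-j-1}-c_{N-j}$.

**Lower bound in (b).** After scaling, $y_j=3^j$. Start at $j_1=N-3$, and put $j_{r+1}=\lfloor j_r/6\rfloor$ as long as $j_r\ge20\log2\sigma$. Then

$$3^{j_r-j_{r+1}-4}\ge2^{1.32j_r}/81\ge\sigma2^{j_r},$$

which is (8). This gives $t\ge\log_6(N/\log2\sigma)-O(1)$.

**Upper bound in (b).** We have $L_j(i)\ge3^{j-1}$ for all $j$. Let $e_J(i)$ be the least $e\ge0$ such that the indices within $2^J$ of $i$ cross no boundary between aligned blocks of $2^{J+e}$ keys. There is no such boundary once $J+e\ge N$.

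The fraction of $i$ with $e_J(i)>e$ is at most $2^{1-e}$, so $e_J$ has mean $O(1)$. All windows of $i$ at levels up to $J$ have length at most $3^{J+e_J(i)}$.

Let $J_0=\lceil\log2\sigma\rceil$. A chain with $t$ levels in $[0,J_0]$ satisfies $(2\sigma)^{t-1}\le3^{J_0+1+e_{J_0}(i)}$. A chain with $t$ levels in $[J,2J]$, where $J\ge1$, satisfies $2^{J(t-1)}\le3^{J+1+e_{2J}(i)}$. In both cases the largest possible $t$ has mean $O(1)$. Summing over $J=J_0,2J_0,4J_0,\dots$ below $N$ gives $Z_\sigma=O(\log(2+N/\log2\sigma))$.

**Part (c).** With $c_s=3^{-s^2}$, we have $y_{j+1}/y_j\ge3^{N-4}\ge2^N$ for $j\le N/2$. Levels in $[2,N/2]$ spaced six apart therefore satisfy (8) with $\sigma=n$. So $Z_n^\circ(\chi,n)=\Omega(N)$.

**Lower bounds in (a) and (d).** For $3\le d\le N-3$, let $y_j=2^{dj}$ for $j\le d$, and $y_j=2y_{j-1}$ for $j>d$. The keys are integers below $2^{d^2+N-d}$. Levels in $[2,d]$ spaced seven apart satisfy (8) for every $\sigma\le2^{2d}$, so $Z^\circ_\sigma=\Omega(d)$.

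For (d), take $d=\lfloor\sqrt{w/2}\rfloor$. Then the keys have at most $w$ bits, and $\sqrt w\le2d$.

For (a), let $\chi$ be uniform on $\bigcup_i[a_i,a_i+1)$, scaled by $2^{-(d^2+N-d)}$. Its p.d.f. is supported in $[0,1]$ and bounded by $2^{d^2-d}$, and each $A^\theta$ is an affine image of the array above.

In every case, the stated query times follow from Theorems 3.1, 3.3 and 3.4. ∎
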